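\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{Z}_{\geq0}}
\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Ys}{\mathsf{Y}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\Us}{\mathsf{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lns}{\ln^{*}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[An iterated logarithm threshold for observation-driven models]
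{Poisson observation-driven models: a phase transition and an iterated logarithm threshold for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ergodicity theorems for observation-driven models (ODMs) combine a contracting link function with a continuity assumption on the observation kernel. When this continuity is not uniform, as in the log-linear Poisson model, the general-order theorem of Sim, Douc and Roueff adds a drift condition on a coupled chain. We investigate how much of it is needed. Consider a Poisson ODM of order $(p,q)$ with log-intensity $X$, an invertible affine link and an arbitrary transformation $\Upsilon$ of the past counts. We show that a stationary solution is the only one as soon as $\PE[X^+\wedge t]=o(\lns t)$, where $\lns t$ is the number of logarithms needed to bring $t$ down to $1$. We then construct a first-order model with $0\le\Upsilon(y)\le\ln(1+y)$ which satisfies a geometric drift condition and has two mutually singular stationary solutions, both with $\PE[X\wedge t]=O(\lns t)$. The rate $\lns t$ is therefore exact for this class, and the coupled drift condition cannot simply be deleted. The uniqueness result extends to all ODMs with a contracting link and a kernel that is locally Lipschitz in Kullback--Leibler divergence.
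\end{abstract}

\maketitle

\section{Introduction}

In an observation-driven model (ODM), in the terminology of \cite{cox}, each observation is drawn from a distribution indexed by a hidden variable, which is then updated deterministically. For count data the resulting Markov chain is usually not irreducible, and the uniqueness of its stationary distribution is the delicate part of the theory.

The usual argument runs two copies of the model and tries to give them the same observations. While this succeeds, a contracting link brings the hidden variables together geometrically fast, and the continuity of the observation kernel makes further successes likely. The semi-contractive results of \cite{dn,dnt} assume that this continuity is uniform over the hidden space. This excludes the Poisson distribution with mean $\e^x$, used in the log-linear model of \cite{ft}. That model can be treated by global contraction when the absolute values of the coefficients sum to less than one, see \cite{dt,dln}. The general theorems of \cite{ddm,drs} allow an unbounded local Lipschitz constant $W$, and they are extended to every order $(p,q)$ in \cite[Theorem~8]{sdr}. Two drift conditions are used there. The first one bears on the model and yields existence. The second one, (A-8)(iv) or (v), controls $W$ along an auxiliary coupled chain and yields uniqueness.

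This raises the following two problems.
\begin{enumerate}[label=\alph*)]
\item\label{pb:a} Decide whether the second drift condition is needed at all.
\item\label{pb:b} If it is, find the weakest integrability of $W$ under a stationary solution that can replace it.
\end{enumerate}
We solve both for Poisson models with log-intensity $X$, an invertible affine link and an arbitrary transformation $\Upsilon$ of the counts. Here $\ln W$ is of order $X^+=X\vee0$, and the Borel--Cantelli lemma suggests that the critical condition is $\PE[X^+]<\infty$. The actual threshold lies slightly further and involves the iterated logarithm $\lns$. By Theorem~\ref{thm:poisson}, uniqueness holds if one stationary solution has $\PE[X^+\wedge t]=o(\lns t)$. Theorem~\ref{thm:example} gives a model with two stationary solutions satisfying $\PE[X^+\wedge t]=O(\lns t)$. This model meets every assumption of \cite[Theorem~8]{sdr} except the second drift condition, and it differs from the log-linear Poisson GARCH$(1,1)$ model only through $\Upsilon$.

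The closest counterexamples that we know come from chains with complete connections. Non-uniqueness for such chains was discovered in \cite{bk}, and transferred in \cite{stenflo} to two affine contractions chosen with continuous positive probabilities. Uniqueness holds under a Dini condition \cite{bdeg}, or under square summable variations \cite{jo,jop}, and the exponent $2$ is optimal \cite{bhs}. These counterexamples rely on a poor modulus of continuity on a compact space. In ours the transition probabilities are real analytic functions of the state, and the loss of uniqueness is caused by rare large excursions. We are not aware of an earlier example of this kind, or of an earlier occurrence of the $\lns$ threshold.

Several ideas are borrowed. Consulting the remote past at rare times comes from \cite{bk}. Having each level of a noisy memory repaired by a more reliable one is the principle of \cite{gacs}. Proving uniqueness from long but finite stretches of agreement goes back to \cite{harris,berbee}.

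Section~\ref{sec:def} contains the definitions and the results on Poisson models. The uniqueness results for general kernels are stated in Section~\ref{sec:general}. The proofs are given in Section~\ref{sec:proofs}, apart from three elementary lemmas collected in Section~\ref{sec:lemmas}. Numbers of statements and assumptions in \cite{sdr} refer to the arXiv version.

\section{Definitions and Examples}\label{sec:def}

\subsection{Observation-driven model of order $(p,q)$}
We write $u_{i:j}=(u_i,\dots,u_j)$. Set $\tau_1=\e$ and $\tau_{n+1}=\e^{\tau_n}$, and define
\[
\lns t=\min\{n\ge1: t\le\tau_n\},\qquad t\ge0 .
\]
We work in the framework of \cite{sdr}.

\begin{definition}\label{def:odm}
Let $\Xs$, $\Ys$ and $\Us$ be complete separable metric spaces. Let $G$ be a Markov kernel from $\Xs$ to $\Ys$, with density $g(x;y)$ with respect to a $\sigma$-finite measure $\nu$. Let $\Upsilon:\Ys\to\Us$ (the \emph{admissible mapping}) and $\psi:\Xs^p\times\Us^q\to\Xs$ (the \emph{link function}) be measurable. The associated ODM$(p,q)$ is
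\begin{equation}\label{eq:odm}
Y_k\mid\mathcal F_k\sim G(X_k;\cdot),\quad U_k=\Upsilon(Y_k),\quad
X_{k+1}=\psi(X_{(k-p+1):k},U_{(k-q+1):k}),
\end{equation}
where $Z_k=(X_{(k-p+1):k},U_{(k-q+1):(k-1)})$ and $\mathcal F_k=\sigma(Z_0,Y_{0:(k-1)})$.
\end{definition}

The process $(Z_k)$ is a Markov chain on $\Zs=\Xs^p\times\Us^{q-1}$. We give $\Zs$ the maximum metric, and denote all metrics by $\delta$. The symbols $\PP_z$ and $\PP_\pi$ refer to the initial conditions $Z_0=z$ and $Z_0\sim\pi$. A \emph{stationary solution} is a law $\PP_\pi$ with $\pi$ invariant for this chain. Uniqueness is always understood among all stationary solutions, without moment restrictions.

\subsection{Log-linear Poisson models with a general admissible mapping}

\begin{example}\label{ex:poisson}
Let $\Upsilon:\N\to\R$ be any function and let $(\omega,a_{1:p},b_{1:q})\in\R^{1+p+q}$. Denoting by $\mathcal P(\lambda)$ the Poisson distribution with mean $\lambda$, consider
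\begin{equation}\label{eq:poisson}
Y_k\mid\mathcal F_k\sim\mathcal P(\e^{X_k}),\qquad
X_{k}=\omega+\sum_{j=1}^pa_jX_{k-j}+\sum_{j=1}^qb_j\Upsilon(Y_{k-j}).
\end{equation}
The model is \emph{invertible} if $1-\sum_{j}a_j\zeta^j\neq0$ for all complex $|\zeta|\le1$. The log-linear Poisson GARCH$(p,q)$ model is the case $\Upsilon(y)=\ln(1+y)$.
\end{example}

\begin{theorem}\label{thm:poisson}
Consider an invertible model as in Example~\ref{ex:poisson}. If a stationary solution $\PP_\pi$ satisfies
\begin{equation}\label{eq:cond-poisson}
\liminf_{t\to\infty}\frac{\PE_\pi[X_0^+\wedge t]}{\lns t}=0,
\end{equation}
then it is the only stationary solution. Condition~\eqref{eq:cond-poisson} holds in particular if $\PE_\pi[X_0^+/\lns(X_0^+)]<\infty$.
\end{theorem}

See Section~\ref{sec:proof-poisson} for the proof. Our main result is that \eqref{eq:cond-poisson} is optimal.

\begin{theorem}\label{thm:example}
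Let $a=1/B$ with $B\ge10$ an integer, and let $b>1-a$. There exist $\omega>0$ and $\Upsilon:\N\to\R$, with $0\le\Upsilon(y)\le\ln(1+y)$ for all $y$, such that the model
\begin{equation}\label{eq:first}
Y_k\mid\mathcal F_k\sim\mathcal P(\e^{X_k}),\qquad X_{k+1}=\omega+aX_k+b\Upsilon(Y_k)
\end{equation}
on $\Xs=[\omega,\infty)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:drift} There are $\sigma,\lambda\in(0,1)$, $C<\infty$ and a lower semicontinuous function $V$ such that, for all $x\in\Xs$,
\[
x^\sigma\le V(x)\le Cx\quad\text{and}\quad\PE_x[V(X_1)]\le\lambda V(x)+C .
\]
\item\label{it:two} There are two stationary solutions under which the laws of $(Y_k)_{k\ge0}$ are mutually singular.
\item\label{it:moment} These two solutions satisfy $\PE[X_0\wedge t]=O(\lns t)$ as $t\to\infty$. In particular, $\PE[X_0/(\lns X_0)^{1+\epsilon}]<\infty$ for all $\epsilon>0$.
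\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:proof-example}.

\begin{remark}\label{rem:example}
We relate these statements to \cite{sdr}.
\begin{enumerate}[label=(\arabic*)]
\item Model~\eqref{eq:first}, with $\Us=[0,\infty)$, satisfies Assumptions (A-3) to (A-7) and (A-8)(i)--(iii) of \cite{sdr}. The spaces are complete and separable (A-3). The $n$-th iterate of the link is $a^n$-Lipschitz (A-4). The Poisson kernel is locally dominated and strong Feller on a locally compact space (A-5), with a positive density for the counting measure (A-7). By \ref{it:drift}, the sublevel sets of $V$ are compact and
\[
\sup_x\frac{\PE_x[V(X_n)]}{M+V(x)}\le\lambda^n+\frac{C}{(1-\lambda)M},
\]
which gives (A-6). Finally, with $\alpha(x,x')=\exp(-|\e^x-\e^{x'}|)$,
\[
g(x;y)\wedge g(x';y)\ge\alpha(x,x')\,g(x\wedge x';y),\qquad
1-\alpha(x,x')\le\e^{x\vee x'}|x-x'| ,
\]
which gives (A-8)(i)--(iii). Hence \cite[Theorem~8]{sdr} becomes false if the alternative (A-8)(iv) or (v) is omitted.
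\item Setting the extra coefficients to zero shows that \eqref{eq:cond-poisson} is optimal in every order $(p,q)$.
\item The mapping $\Upsilon$ is built for the purpose and is far from monotone. We do not claim non-uniqueness for $\Upsilon(y)=\ln(1+y)$.
\end{enumerate}
\end{remark}

For $\Upsilon(y)=\ln(1+y)$, ergodicity is obtained in \cite[Theorem~4]{sdr} under the following condition, numbered (2.14) there.
\begin{enumerate}[label=(\textsf{S})]
\item\label{hyp:S} For all initial values, the solution of
$x_k=\sum_{j=1}^pa_jx_{k-j}+\sum_{j=1}^qb_jw_{k-j}x_{k-j}$
tends to $0$, uniformly over all $\{0,1\}$-valued sequences $(w_k)$.
\end{enumerate}

\begin{corollary}\label{cor:sector}
In Example~\ref{ex:poisson}, assume \ref{hyp:S} and $0\le\Upsilon(y)\le\ln(1+y)$ for all $y$. Then there is exactly one stationary solution.
\end{corollary}

This is also proved in Section~\ref{sec:proof-poisson}. For $p=q=1$ and positive coefficients, \ref{hyp:S} reads $a+b<1$. Thus, for $a=1/B$ and within this class of admissible mappings, uniqueness can fail as soon as $a+b>1$, even in the presence of a geometric drift.

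\section{General Results}\label{sec:general}

\subsection{Preliminaries}
We return to Definition~\ref{def:odm}. Let $\Psi\langle y_{0:(n-1)}\rangle(z)$ be the value of $Z_n$ when $Z_0=z$ and $Y_{0:(n-1)}=y_{0:(n-1)}$. Our assumption on the link is the following.
\begin{enumerate}[label=(\textsf{C}-\arabic*),series=C]
\item\label{hyp:link} There are $C_0<\infty$ and $\rho\in(0,1)$ such that $\Psi\langle y\rangle$ is $C_0\rho^n$-Lipschitz on $\Zs$ for all $n\ge0$ and $y\in\Ys^n$.
\end{enumerate}
It follows from (A-4) of \cite{sdr}, by submultiplicativity of the Lipschitz constants. Next set
\begin{align*}
\KL(x,x')&=\int\ln\frac{g(x;y)}{g(x';y)}\,G(x;\mathrm dy),\\
\TV(x,x')&=\int(g(x;y)-g(x';y))^+\,\nu(\mathrm dy).
\end{align*}
For a measurable function $H:\Xs\to[0,\infty)$, which plays the role of $\ln W$, we consider two alternative assumptions on the kernel.
\begin{enumerate}[resume*=C]
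\item\label{hyp:KL} There is a nondecreasing $\kappa:[0,\infty)\to[0,\infty)$, with $\kappa(u)=O(u)$ as $u\to0$, such that $\KL(x,x')\le\e^{H(x)}\kappa(\delta(x,x'))$ for all $x,x'$.
\item\label{hyp:TV} The density $g$ is positive, and $\TV(x,x')\le\e^{H(x)}\delta(x,x')$ for all $x,x'$.
\end{enumerate}

\subsection{Uniqueness}

\begin{theorem}\label{thm:general}
Assume \ref{hyp:link} and \ref{hyp:KL}. If a stationary solution $\PP_\pi$ satisfies
\begin{equation}\label{eq:cond-general}
\liminf_{t\to\infty}\frac{\PE_\pi[H(X_0)\wedge t]}{\lns t}=0,
\end{equation}
then it is the only stationary solution.
\end{theorem}

If only total variation is controlled, a first moment is enough. This is a short application of asymptotic coupling, see \cite{hms}, which we record for comparison.

\begin{proposition}\label{prop:TV}
Assume \ref{hyp:link} and \ref{hyp:TV}. If a stationary solution satisfies $\PE_\pi[H(X_0)]<\infty$, then it is the only one.
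\end{proposition}

Both results are proved in Section~\ref{sec:proof-general}.

\begin{remark}
Assumptions (A-7) and (A-8)(i)--(iii) of \cite{sdr} imply \ref{hyp:TV} with the finite, lower semicontinuous function
\[
H(x)=\ln^+\sup_{x'\ne x}\frac{\TV(x,x')}{\delta(x,x')} .
\]
The existence part of \cite[Theorem~8]{sdr} does not use (A-8), and it provides a solution under which the drift function $V_{\Xs}$ is integrable. So (A-8)(iv)--(v) may be replaced by the pointwise bound $H\le C(1+V_{\Xs})$. By Theorem~\ref{thm:example}, the moment in Proposition~\ref{prop:TV} cannot be weakened to $\PE_\pi[H(X_0)\wedge t]=O(\lns t)$. Under \ref{hyp:TV} alone, we leave the range between these two conditions undecided.
\end{remark}

\section{Postponed Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:general} and Proposition~\ref{prop:TV}}\label{sec:proof-general}
Let $(Z_k,Y_k)$ and $(Z'_k,Y'_k)$ be two copies of the model such that, given the past, $(Y_k,Y'_k)$ is a maximal coupling of $G(X_k;\cdot)$ and $G(X'_k;\cdot)$. For $M\le\infty$, let $q_M(z,z')$ be the probability that $Y_j=Y'_j$ for all $0\le j<M$, starting from $(z,z')$. Then
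\begin{equation}\label{eq:q}
q_M(z,z')=\PE_z\Bigg[\prod_{0\le j<M}\bigg(1\wedge\frac{g(\tilde X_j;Y_j)}{g(X_j;Y_j)}\bigg)\Bigg],
\end{equation}
where $\tilde X_j$ is the hidden variable computed from $z'$ and $Y_{0:(j-1)}$. By \ref{hyp:link}, $\delta(X_j,\tilde X_j)\le C_0\rho^j\delta(z,z')$. We set $\gamma=\frac12\ln(1/\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\pi'$ be any invariant distribution and start the coupling from $\pi\otimes\pi'$. Both marginal chains are stationary, so the triangle inequality gives
\[
\epsilon_K:=\sup_k\PP(\delta(Z_k,Z'_k)>K)\to0\quad\text{as }K\to\infty .
\]
Write $m(t)=\PE_\pi[H(X_0)\wedge t]=\int_0^t\PP_\pi(H(X_0)>u)\,\mathrm du$. Fix $K,L>0$ and an integer $M\ge1$.

\smallskip\noindent\textbf{Step 1: long agreements are not too unlikely.}
Let $\Omega=\{H(X_j)\le L+\gamma j\text{ for }0\le j<M\}$ and $\mathsf G=\{z:\PP_z(\Omega)\ge1/2\}$. Markov's inequality and a union bound give
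\begin{equation}\label{eq:Gc}
\pi(\mathsf G^c)\le2\,\PP_\pi(H(X_0)>L)+\frac2\gamma\,\big[m(L+\gamma M)-m(L)\big].
\end{equation}
By $\ln u\le u-1$ and Pinsker's inequality,
\[
\int\ln^+\frac{g(x;y)}{g(x';y)}\,G(x;\mathrm dy)\le\KL(x,x')+\TV(x,x')\le\KL(x,x')+\KL(x,x')^{1/2}.
\]
Let $\delta(z,z')\le K$. On $\{H(X_j)\le L+\gamma j\}$, Assumption \ref{hyp:KL} bounds $\KL(X_j,\tilde X_j)$ by $\e^{L-\gamma j}$ times a constant depending on $K$. Hence
\[
\Lambda=\sum_{0\le j<M}\ind_{\{H(X_j)\le L+\gamma j\}}\ln^+\frac{g(X_j;Y_j)}{g(\tilde X_j;Y_j)}
\]
satisfies $\PE_z[\Lambda]\le C_K\e^L$, where $C_K$ does not depend on $L$ or $M$. On $\Omega$, the product in \eqref{eq:q} equals $\e^{-\Lambda}$. If $z\in\mathsf G$, the event $\Omega\cap\{\Lambda\le4C_K\e^L\}$ has probability at least $1/4$. Therefore
\begin{equation}\label{eq:eta}
q_M(z,z')\ge\eta:=\tfrac14\exp(-4C_K\e^L)\qquad\text{if $z\in\mathsf G$ and $\delta(z,z')\le K$.}
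\end{equation}

\smallskip\noindent\textbf{Step 2: counting long agreements.}
Let $\mathcal A_k$ be the event that $Y_k\ne Y'_k$ and $Y_j=Y'_j$ for $k<j\le k+M$. If $0<k'-k\le M$, then $\mathcal A_k$ and $\mathcal A_{k'}$ are disjoint. Thus $\sum_{k<N}\PP(\mathcal A_k)\le1+N/M$. On the other hand, by \eqref{eq:eta} and the Markov property,
\[
\PP(\mathcal A_k)\ge\eta\,\big[\PP(Y_k\ne Y'_k)-\pi(\mathsf G^c)-\epsilon_K\big].
\]
It follows that
\begin{equation}\label{eq:dbar}
\bar d:=\limsup_{N\to\infty}\frac1N\sum_{k<N}\PP(Y_k\ne Y'_k)\le\epsilon_K+\pi(\mathsf G^c)+\frac1{\eta M}.
\end{equation}

\smallskip\noindent\textbf{Step 3: choice of the scales.}
Take $L=\tau_n$ and $M=\lfloor\tau_{n+3}\rfloor$. As $n\to\infty$, we have $\eta M\to\infty$ and, eventually, $L+\gamma M\le\tau_{n+4}$. Moreover
\[
\liminf_{n\to\infty}\,[m(\tau_{n+4})-m(\tau_n)]=0 ,
\]
for otherwise $m(\tau_n)$ would grow at least linearly in $n$, contradicting \eqref{eq:cond-general}. So \eqref{eq:Gc} and \eqref{eq:dbar} yield $\bar d\le\epsilon_K$ for every $K$, that is, $\bar d=0$.

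Now let $f:\Zs\to[0,1]$ be $1$-Lipschitz. Comparing $f(Z_{k+r})$ with $f(Z'_{k+r})$ gives
\[
|\pi(f)-\pi'(f)|\le C_0K\rho^r+\epsilon_K+\sum_{j=k}^{k+r-1}\PP(Y_j\ne Y'_j).
\]
We average over $k<N$, and let $N$, $r$ and $K$ tend to infinity in this order. This shows that $\pi=\pi'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:TV}]
By the ergodic decomposition, it suffices to show that $\pi=\pi'$ when both are ergodic and $\PE_\pi[H(X_0)]<\infty$. Let $f$ be bounded and Lipschitz. By the ergodic theorem and the Borel--Cantelli lemma, we can choose $z$ such that, $\PP_z$-a.s., the time averages of $f(Z_j)$ tend to $\pi(f)$ and $H(X_j)\le\gamma j$ eventually. Choose $z'$ such that the averages tend to $\pi'(f)$, $\PP_{z'}$-a.s.

Write the factors in \eqref{eq:q} as $1-\xi_j$. Then $\xi_j\in[0,1)$, and $\PE_z[\xi_j\mid\mathcal F_j]=\TV(X_j,\tilde X_j)$ is a.s.\ summable. Hence $\sum_j\xi_j<\infty$ a.s., and $q_\infty(z,z')>0$. When all the observations agree, $\delta(Z_k,Z'_k)\to0$. Thus $\pi(f)=\pi'(f)$.
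\end{proof}

\subsection{Proofs of Theorem~\ref{thm:poisson} and Corollary~\ref{cor:sector}}\label{sec:proof-poisson}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
When two copies receive the same counts, the difference of their hidden variables solves $x_k=\sum_ja_jx_{k-j}$ for $k\ge q$. Invertibility therefore gives \ref{hyp:link}. Since
\[
\KL(x,x')=\e^x\big(\e^{x'-x}-1-(x'-x)\big),
\]
\ref{hyp:KL} holds with $H(x)=x^+$ and $\kappa(u)=\e^u-1$, and Theorem~\ref{thm:general} applies.

For the last assertion, $\tau_{n+1}\ge\e\tau_n$ implies $\lns x\le\lns t+1+\ln(x/t)$ for $x\ge t\ge1$. Hence $(x\wedge t)/\lns t\le2x/\lns x$ for all $x\ge0$ and $t\ge1$, and \eqref{eq:cond-poisson} follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sector}]
Let $\mathbf A_w$ be the linear map that sends $Z_k$ to $Z_{k+1}$ when $\omega$ is replaced by $0$ and $U_k$ by $wX_k$. By \ref{hyp:S}, products of $n$ factors from $\{\mathbf A_0,\mathbf A_1\}$ tend to $0$ uniformly, hence are $O(\lambda^n)$ for some $\lambda<1$. As in \cite{rs}, define the norm
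\[
\|z\|=\sup\big\{\lambda^{-n}|\mathbf A_{w_n}\cdots\mathbf A_{w_1}z|:n\ge0,\ w\in\{0,1\}^n\big\}.
\]
By convexity, $\|\mathbf A_w\|\le\lambda$ for all $w\in[0,1]$.

We can write $U_k=w_kX_k+\xi_k$, with $w_k\in[0,1]$ and
\[
\xi_k=(U_k-X_k^+)^+\le(1+Y_k)\,\e^{-X_k^+}.
\]
Then $\PE_z[\xi_k]\le2$ and $\|Z_{k+1}\|\le\lambda\|Z_k\|+C(1+\xi_k)$, so $\sup_k\PE_z\|Z_k\|<\infty$. Lemma~\ref{lem:feller} provides a stationary solution, which has a finite mean by Fatou's lemma. Taking $w\equiv0$ in \ref{hyp:S} shows that the model is invertible, and Theorem~\ref{thm:poisson} concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}\label{sec:proof-example}
We first explain the mechanism. Multiplication by $1/B$ shifts the base-$B$ digits of $X_k$, so these digits form a tape that records the past. The count $Y_k$ reveals a number of digits proportional to $X_k$, and $\Upsilon$ can overwrite them. One bit is stored on the tape, as runs of the digit $2$ or of the digit $7$.

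Whenever $X_k$ climbs to a height $h_n$, it keeps growing geometrically until the last run of level at least $n$ comes into view, and then copies it. The sum of the heights visited during this search is at most proportional to the age of that run. Each level therefore adds only $O(1)$ to the mean of $X$. Errors at level $n$ are so rare that they can be repaired from a level that is nearly exponentially higher. Only $O(\lns t)$ levels then lie below $t$.

\subsubsection{Construction}
Set $\mu=a+b>1$ and $C_1=3/\ln2+2/\ln\mu$. Fix integers $Q\ge16(1+b)$ and $A\ge2C_1\ln(2Q)+2$. The intercept $\omega$ is an integer, taken large enough in terms of $B$, $b$, $Q$ and $A$. Let $\ell_0=0$, $\ell_1=\omega$ and, for $n\ge1$,
\[
\ell_{n+1}=\big\lceil\e^{\sqrt{\ell_n}}\big\rceil,\qquad h_n=\ell_n^2,\qquad T_n=h_n^A,\qquad\bar h_n=h_nT_n .
\]
Let $r(v)=\lfloor v/(4\ln B)\rfloor$. For large $\omega$ we have, for all $n\ge1$,
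\begin{gather}
\ell_n\ge4\ell_{n-1}+2,\qquad\ell_{n+1}\ge2\bar h_n^2,\qquad\ell_{n+2}\ge\e^{\ell_n},\label{eq:scales}\\
r(v)\ge4\ell_n+2+\frac{v}{8\ln B}\quad\text{for }v\ge h_n .\label{eq:depth}
\end{gather}
Below, $c$ and $C$ denote positive constants that may depend on $B,b,Q,A,\omega$ only.

For $x\ge0$ and $i\ge1$, let $d_i(x)=\lfloor B^ix\rfloor\bmod B$ be the $i$-th digit of $x$ after the point. Let $\{x\}$ be the fractional part of a real number $x$, and let $\lfloor x\rfloor_j=B^{-j}\lfloor B^jx\rfloor$. The digits $2$ and $7$ are called \emph{symbols}. A \emph{run} is a block of consecutive digits all equal to the same symbol.

Let $y\in\N$ and $v=\ln(1+y)$. The \emph{level} of $y$ is $n\ge1$ if $h_n\le v<h_{n+1}$, and $0$ if $v<h_1$. We use the following vocabulary.
\begin{enumerate}[label=\alph*)]
\item The count $y$ is \emph{active} if $\omega/2\le v\le3\omega$, or if $v>3\omega$ and $d_1(v)=6$.
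\item A count of level $n\ge1$ \emph{sees} the symbol $s$ if $d_1(v),\dots,d_{r(v)}(v)$ contain a run of length $2\ell_n$, and the first such run consists of the symbol $s$.
\item An active count of level $n\ge1$ is \emph{searching} if it sees no symbol and $v<\bar h_n$. Otherwise it is \emph{marking}. The symbol of a marking count is the one it sees, or $2$ if it sees none. Counts that are inactive or of level $0$ are neither searching nor marking.
\item The count $y$ is \emph{rising} if it is searching, or if it is active and divisible by $Q$.
\end{enumerate}
Put $f=6$ if $y$ is rising and $f=3$ otherwise. The \emph{word} $w_{1:j}$ of $y$ is
\[
(f,\underbrace{s,\dots,s}_{4\ell_n},5)
\]
if $y$ is marking with level $n$ and symbol $s$, and it is $(f,5)$ if $y$ is not marking. Set $\Upsilon(y)=0$ if $v<\omega/2$. Otherwise, define $\Upsilon(y)$ by
\begin{equation}\label{eq:Upsilon}
b\Upsilon(y)=\big(\lfloor bv\rfloor-1\big)\ind_{\{y\text{ is rising}\}}
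+\Big\{\sum_{i=1}^jw_iB^{-i}-\lfloor av\rfloor_j\Big\}.
\end{equation}
Then $0\le\Upsilon(y)\le v$, as required.

We apply the same vocabulary to \emph{step $k$}, the transition from $X_k$ to $X_{k+1}$, according to the value of $Y_k$. Let $j_k$ be the length of its word, and let $\hat X_k=\ln(1+Y_k)$. Step $k$ is \emph{accurate} if
\[
|\hat X_k-X_k|\le\e^{-(X_k\vee\hat X_k)/4}.
\]
This implies $|\hat X_k-X_k|\le B^{-r(\hat X_k)}\le B^{-j_k}$. The \emph{defect} $D_k$ is $0$ if step $k$ is accurate, and $X_k\vee\hat X_k$ otherwise. Note that $j_k\le D_k$ at an inaccurate step. By Lemma~\ref{lem:poisson}, for large $\omega$,
\begin{gather}
\PE[\e^{D_k/4}\mid\mathcal F_k]\le\e^{1/16},\label{eq:defect}\\
\PP(Q\text{ divides }Y_k\mid\mathcal F_k)\le\frac2Q,\qquad
\PP(Q\text{ divides }Y_k,\ D_k=0\mid\mathcal F_k)\ge\frac1{2Q}.\label{eq:residue}
\end{gather}

\subsubsection{The tape}
For an integer $u<k$, we say that \emph{cell $u$} holds the digit $d_{k-u}(X_k)$ at time $k$. Step $k$ \emph{touches} the cells $k+1-j_k,\dots,k$.

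\begin{lemma}\label{lem:step}
A step does not change the cells that it does not touch. If step $k$ is accurate, the following assertions also hold.
\begin{enumerate}[label=(\roman*)]
\item\label{it:write} The first $j_k-1$ digits of $X_{k+1}$ are those of the word of $Y_k$, and the next one belongs to $\{4,5,6\}$.
\item\label{it:fall} If the step is not rising and $X_k\ge3\omega-1$, then $X_{k+1}\le X_k/2$.
\item\label{it:rise} If the step is rising, then $\mu X_k\le X_{k+1}\le(\mu+2)X_k$ and $X_{k+1}\ge\mu\hat X_k+1$. If moreover step $k+1$ is accurate, then it is active and $\hat X_{k+1}\ge\mu\hat X_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $j=j_k$. Since $X_{k+1}-X_k/B\in B^{-j}\mathbb Z$, we have $d_i(X_{k+1})=d_{i-1}(X_k)$ for $i>j$. This is the first claim. At an accurate step, \eqref{eq:Upsilon} applies and
\[
\lfloor X_{k+1}\rfloor_j\equiv\sum_{i=1}^jw_iB^{-i}+\lfloor aX_k\rfloor_j-\lfloor a\hat X_k\rfloor_j\pmod 1 .
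\]
The last difference belongs to $\{0,\pm B^{-j}\}$, and $w_j=5$. This proves \ref{it:write}. Assertion \ref{it:fall} follows from $X_{k+1}\le\omega+1+aX_k$.

At an accurate rising step, $\mu\hat X_k+\omega-3\le X_{k+1}\le\mu\hat X_k+\omega+1$, which gives the inequalities in \ref{it:rise}. By \ref{it:write}, $d_1(X_{k+1})=6$ and $2\le d_2(X_{k+1})\le7$. A perturbation of size at most $B^{-2}$ leaves the first digit unchanged, so step $k+1$ is active if it is accurate.
\end{proof}

We shall start the chain at $x_s=\omega+s/(B-1)$, where $s\in\{2,7\}$. All the digits of $x_s$ after the point equal $s$. By convention, step $-1$ is then an accurate marking step with infinite level and symbol $s$.

\begin{lemma}\label{lem:tape}
Let $X_0\in\{x_2,x_7\}$. Let step $k$ be accurate and of level $n\ge1$. Let $t\ge-1$ be the last marking step of level at least $n$ before $k$, and suppose that it is accurate.
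\begin{enumerate}[label=(\roman*)]
\item\label{it:visible} If $\hat X_k\ge8(k-t)\ln B$, then step $k$ sees a symbol.
\item\label{it:mimic} If step $k$ sees a symbol different from that of step $t$, then
\[
\sum_{i=u}^{u+2\ell_n-1}D_i\ge\ell_n-1\qquad\text{for some $u$ with }t<u<k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:scales}, $j_i\le\ell_n$ for $t<i<k$. So, by Lemma~\ref{lem:step}, the cells $t-4\ell_n,\dots,t-\ell_n$ still hold the symbol of step $t$ at time $k$. We call this the true run. Its last digit has rank $k-t+4\ell_n$ in $X_k$. Under the hypothesis of \ref{it:visible}, this rank is at most $r(\hat X_k)$ by \eqref{eq:depth}, and \ref{it:visible} follows from Lemma~\ref{lem:digits}.

In the situation of \ref{it:mimic}, Lemma~\ref{lem:digits} gives a run of the other symbol in $X_k$, of length $2\ell_n-1$, which starts at the same rank as the run seen in $\hat X_k$. It is disjoint from the true run. It must come before the true run, since otherwise the latter would have been seen first. It therefore occupies $2\ell_n-1$ consecutive cells, all larger than $t-\ell_n$. Denote them by $u-\ell_n,\dots,u+\ell_n-2$, so that $t<u<k$.

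Take a cell $u'\in[u,u+\ell_n-2]$, and let $i$ be the last step before $k$ that touched it. Then $u'\le i<u'+\ell_n$. The cell $i+1-j_i$ lies in $(u'-\ell_n,u']$, so it belongs to our run. It is not touched between steps $i$ and $k$, because such a step would also touch $u'$. If step $i$ were accurate, this cell would hold $4$, $5$ or $6$ at time $k$, which is impossible.

Hence each of the $\ell_n-1$ cells $u'$ is touched by an inaccurate step in $[u,u+2\ell_n)$. An inaccurate step $i$ touches $j_i\le D_i$ cells, and \ref{it:mimic} follows.
\end{proof}

We now prove the three assertions of the theorem in turn.

\subsubsection{Proof of \ref{it:drift}}
Define a continuous function $F$ on $\Xs$ as follows. On $[h_n/2,\bar h_n^2]$, for $n\ge1$, set $F(x)=\bar h_n^4/x$. Between two such intervals, let $\ln F$ be an affine function of $\ln x$. On $[\omega,h_1/2]$, let $F$ be constant. Then $x\le F(x)\le Cx^{4(A+1)}$. By \eqref{eq:scales}, the gap before $h_{n+1}/2$ has logarithmic length at least $\frac12\ln h_{n+1}$. So the slopes of $\ln F$ against $\ln x$ are at most $8(A+1)$.

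Choose $\sigma>0$ with $(\mu+2)^{8(A+1)\sigma}\le2$. Let $O$ be the open set of all $x\in\Xs$ with $5/B<\{x\}<8/B$, and put
\[
V(x)=4F(x)^\sigma\ \text{ if }x\in O,\qquad V(x)=x^\sigma\ \text{ if }x\notin O .
\]
This function is lower semicontinuous, and $x^\sigma\le V(x)\le Cx$.

For $x\le4\omega$, $\PE_x[V(X_1)]$ is bounded. For any $x$, an inaccurate step gives $X_1\le\omega+\mu D_0$, so its contribution to $\PE_x[V(X_1)]$ is bounded by \eqref{eq:defect}. It remains to consider accurate steps from $x>4\omega$. By Lemma~\ref{lem:step}, if such a step is not rising, then $X_1\notin O$ and $V(X_1)\le(x/2)^\sigma$. There are three cases.

\smallskip\noindent\textbf{Case 1:} $x\notin O$. An accurate step is inactive, hence not rising, and $V(X_1)\le2^{-\sigma}V(x)$.

\smallskip\noindent\textbf{Case 2:} $x\in O\cap[h_n-1,\bar h_n+1]$ for some $n\ge1$. If an accurate step is rising, then $x$ and $X_1\ge\mu x$ both lie in $[h_n/2,\bar h_n^2]$, so $V(X_1)\le\mu^{-\sigma}V(x)$. Otherwise $V(X_1)\le V(x)/4$.

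\smallskip\noindent\textbf{Case 3:} $x\in O$ lies in none of these intervals. An accurate step is not searching, so it is rising only if $Q$ divides $Y_0$. This has probability at most $1/8$, and then $V(X_1)\le2V(x)$ by the choice of $\sigma$. Otherwise $V(X_1)\le V(x)/4$. The total contribution is at most $V(x)/2$.

\smallskip
This proves \ref{it:drift} with $\lambda=2^{-\sigma}\vee\mu^{-\sigma}$.\qed

\subsubsection{Proof of \ref{it:two}}
Fix $s\in\{2,7\}$ and work under $\PP=\PP_{x_s}$. By \ref{it:drift},
\begin{equation}\label{eq:tight}
\sup_k\PE[X_k^\sigma]<\infty .
\end{equation}
Let $\pi_s$ be a weak limit point of $N^{-1}\sum_{k<N}\PP(X_k\in\cdot)$. It is invariant by Lemma~\ref{lem:feller}. We show that $s$ can be recovered from the counts under $\PP_{\pi_s}$.

For $n\ge1$ and $k\ge0$, let $\mathcal B_{n,k}$ be the union of the three events
\begin{gather*}
\Big\{\sum_{i=k}^{k+2\ell_n-1}D_i\ge\ell_n-1\Big\},\qquad\{X_k>\e^{\ell_n}\},\\
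\{\text{no step in $[k,k+T_n)$ is active with level at least $n$}\}.
\end{gather*}

\begin{lemma}\label{lem:bad}
We have $\PP(\mathcal B_{n,k})\le C\e^{-c\ell_n}$ for all $n\ge1$ and $k\ge0$.
\end{lemma}

\begin{proof}
The first two events are handled by Markov's inequality, with \eqref{eq:defect} and \eqref{eq:tight}. Suppose that the third event occurs and the second does not. Every rising step $i\in[k,k+T_n)$ is active, so it has $\hat X_i<h_n$. Therefore $X_{i+1}\le aX_i+(1+b)h_n$ throughout this interval, and
\[
X_i\le h_n^2\qquad\text{for }k+\ell_n\le i<k+T_n .
\]

Call a step \emph{lucky} if it is accurate and its count is divisible by $Q$. Consider $J=\lceil C_1\ln h_n\rceil$ consecutive lucky steps, starting from a state at most $h_n^2$. By Lemma~\ref{lem:step}\ref{it:fall}, the state is at least halved at each inactive step, so at most $2\log_2h_n$ steps precede the first active one. From then on, by Lemma~\ref{lem:step}\ref{it:rise}, all the steps are active and rising, and $\hat X$ is multiplied by at least $\mu$ each time. So one of the $J$ steps is active with level at least $n$.

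Consequently $[k+\ell_n,k+T_n)$ contains no $J$ consecutive lucky steps. This interval contains $h_n^{A-1}$ disjoint blocks of length $J$. By \eqref{eq:residue}, each block consists of lucky steps with conditional probability at least $(2Q)^{-J}\ge h_n^{2-A}$. The probability that no block does is at most $\e^{-h_n}$.
\end{proof}

Let $\Sigma_n(k)$ be the symbol of the last marking step of level at least $n$ before step $k$.

\begin{lemma}\label{lem:copy}
Let $n\ge1$ and $k\ge0$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:live} If no $\mathcal B_{n,i}$ with $k\le i<k+2T_n$ occurs, then $[k,k+2T_n)$ contains a marking step of level at least $n$.
\item\label{it:copy} If no $\mathcal B_{n,i}$ with $(k-2T_n)^+\le i\le k$ occurs, and step $k$ is marking with level $n$, then its symbol is $\Sigma_n(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside $\mathcal B_{n,i}$, step $i$ is accurate whenever $X_i\vee\hat X_i\ge h_n$.

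For \ref{it:live}, take an active step of level at least $n$ in $[k,k+T_n)$. If it is not marking, then it is searching. By Lemma~\ref{lem:step}\ref{it:rise}, the state is then multiplied by at least $\mu$, and the next step is again active with level at least $n$. Since the state stays below $\e^{\ell_n}$, this can be repeated at most $1+\ell_n/\ln\mu<T_n$ times.

For \ref{it:copy}, let $t$ be the last marking step of level at least $n$ before $k$. We have $k-t\le2T_n$, by \ref{it:live} if $k\ge2T_n$ and because $t\ge-1$ otherwise. Hence steps $t$ and $k$ are accurate. If $\hat X_k<\bar h_n$, step $k$ sees a symbol because it is marking. If $\hat X_k\ge\bar h_n\ge16T_n\ln B$, it sees one by Lemma~\ref{lem:tape}\ref{it:visible}. By Lemma~\ref{lem:tape}\ref{it:mimic}, this is the symbol of step $t$.
\end{proof}

Suppose that no $\mathcal B_{n,i}$ or $\mathcal B_{n+1,i}$ with $(k-4T_{n+1})^+\le i\le k$ occurs. By Lemma~\ref{lem:copy}\ref{it:live}, the last marking step $t$ of level at least $n+1$ before $k$ satisfies $t\ge k-2T_{n+1}$. By Lemma~\ref{lem:copy}\ref{it:copy} and induction, all marking steps of level $n$ between $t$ and $k$ have the symbol of step $t$. So $\Sigma_n(k)=\Sigma_{n+1}(k)$. Lemma~\ref{lem:bad} now gives
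\[
\sup_k\PP\big(\Sigma_n(k)\ne\Sigma_{n+1}(k)\big)\le CT_{n+1}\e^{-c\ell_n}\le C\exp\big(3A\sqrt{\ell_n}-c\ell_n\big),
\]
which is summable in $n$. For fixed $k$, we have $\Sigma_n(k)=s$ as soon as $n$ exceeds the levels of $Y_0,\dots,Y_{k-1}$. Hence
\begin{equation}\label{eq:memory}
\lim_{n\to\infty}\sup_k\PP(\Sigma_n(k)\ne s)=0 .
\end{equation}

Let $\mathcal C_n^s$ be the set of sequences of $2T_n$ counts which contain a marking count of level at least $n$, the last such count having symbol $s$. By \eqref{eq:memory} and Lemmas~\ref{lem:bad} and~\ref{lem:copy}\ref{it:live},
\[
\lim_{n\to\infty}\inf_k\PP\big(Y_{k:(k+2T_n-1)}\in\mathcal C_n^s\big)=1 .
\]
The function $x\mapsto\PP_x(Y_{0:(2T_n-1)}\in\mathcal C_n^s)$ is continuous by Lemma~\ref{lem:feller}. Passing to the weak limit, we obtain
\[
\lim_{n\to\infty}\PP_{\pi_s}\big(Y_{0:(2T_n-1)}\in\mathcal C_n^s\big)=1 .
\]
Since $\mathcal C_n^2$ and $\mathcal C_n^7$ are disjoint, the laws of the counts under $\PP_{\pi_2}$ and $\PP_{\pi_7}$ are mutually singular.\qed

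\subsubsection{Proof of \ref{it:moment}}
We still work under $\PP_{x_s}$. Let $S_{n,k}=\hat X_k$ if step $k$ is searching with level $n$, and $S_{n,k}=0$ otherwise. The key estimate is that the average cost of a level does not depend on the level.

\begin{lemma}\label{lem:cost}
We have $\sum_{k<N}\PE[S_{n,k}]\le CN$ for all $n,N\ge1$.
\end{lemma}

\begin{proof}
Call step $t$ a \emph{break} if it is marking with level at least $n$, or if $D_t\ge h_n$. In particular step $-1$ is a break.

A searching step $k$ of level $n$ which is not a break is accurate. By Lemma~\ref{lem:step}\ref{it:rise},
\[
h_n\le X_{k+1}\le(\mu+2)(\bar h_n+1)<h_{n+1}-1 .
\]
By the same lemma, step $k+1$ is therefore either a break, or a searching step of level $n$ with $\hat X_{k+1}\ge\mu\hat X_k$.

Fix a break $t$. Consider the searching steps of level $n$ that lie strictly between $t$ and the next break, and before $N$. If there are any, they are consecutive and their heights grow geometrically. Their total contribution is thus at most $\mu\hat X_k/(\mu-1)$, where $k$ is the last of them. If step $t$ is accurate, then it is marking, and $\hat X_k<8(k-t)\ln B$ by Lemma~\ref{lem:tape}\ref{it:visible}. If it is not, then $D_t\ge h_n$, and we use $\hat X_k\le\bar h_n$. Finally, a break $t$ which is itself searching has $D_t\ge h_n$ and contributes at most $\bar h_n$.

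The intervals $(t,k]$ are disjoint, so
\[
\sum_{k<N}S_{n,k}\le CN+C\bar h_n\sum_{0\le t<N}\ind_{\{D_t\ge h_n\}} .
\]
We conclude with \eqref{eq:defect}, since $\bar h_n\e^{-h_n/4}$ is bounded.
\end{proof}

Fix $t\ge1$ and let $\phi(x)=x\wedge\sqrt{tx}$ for $x\ge0$. This function is nondecreasing and subadditive. It satisfies $x\wedge t\le\phi(x)\le x$, and $\phi(\beta x)\le(\beta\vee\sqrt\beta)\,\phi(x)$ for $\beta>0$. Since $\hat X_k\le X_k+1+D_k$, we get from \eqref{eq:Upsilon}
\[
X_{k+1}\le C(1+D_k)+aX_k+bX_k\ind_{\{Q\text{ divides }Y_k\}}+b\sum_{n\ge1}S_{n,k}.
\]
We have $\sqrt a+2(1+b)/Q\le1/2$. Moreover $S_{n,k}$ is either $0$ or at least $\ell_n^2$, so $\phi(S_{n,k})\le(1\wedge\sqrt t/\ell_n)\,S_{n,k}$. With \eqref{eq:defect} and \eqref{eq:residue}, this gives
\[
\PE[\phi(X_{k+1})]\le C+\frac12\PE[\phi(X_k)]+(1+b)\sum_{n\ge1}\Big(1\wedge\frac{\sqrt t}{\ell_n}\Big)\PE[S_{n,k}] .
\]
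Summing over $k$ and applying Lemma~\ref{lem:cost}, we obtain
\[
\frac1N\sum_{k<N}\PE[X_k\wedge t]\le C+C\sum_{n\ge1}\Big(1\wedge\frac{\sqrt t}{\ell_n}\Big).
\]
By \eqref{eq:scales}, $\ell_{2j-1}\ge\tau_j$ and $\ell_{n+1}\ge2\ell_n$. The last sum is therefore at most $2\lns t+2$. As $x\mapsto x\wedge t$ is bounded and continuous on $\Xs$, it follows that $\PE_{\pi_s}[X_0\wedge t]\le C\lns t$.

In particular, the numbers $m_j=\PE_{\pi_s}[X_0\ind_{\{\lns X_0=j\}}]$ satisfy $m_1+\dots+m_n\le Cn$. Summation by parts gives $\sum_jm_j/j^{1+\epsilon}<\infty$, which is the last assertion.\qed

\section{Useful Lemmas}\label{sec:lemmas}

The first lemma is used to construct stationary solutions in Corollary~\ref{cor:sector} and Theorem~\ref{thm:example}.

\begin{lemma}\label{lem:feller}
In Example~\ref{ex:poisson}, the law of $Y_{0:(n-1)}$ under $\PP_z$ is continuous in $z$ for the total variation distance. If $\sup_k\PE_z|Z_k|^\sigma<\infty$ for some $\sigma>0$, then the averages $N^{-1}\sum_{k<N}\PP_z(Z_k\in\cdot)$ are tight and their weak limit points are invariant.
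\end{lemma}

\begin{proof}
The probability of each finite sequence of counts is continuous in $z$, so Scheff\'e's lemma gives the first claim. Since each $\Psi\langle y\rangle$ is continuous, the chain is Feller. The second claim is then the Krylov--Bogolyubov theorem.
\end{proof}

The next lemma yields \eqref{eq:defect} and \eqref{eq:residue}.

\begin{lemma}\label{lem:poisson}
Let $Y\sim\mathcal P(\e^x)$ and $\hat X=\ln(1+Y)$. Set $D=0$ if $|\hat X-x|\le\e^{-(x\vee\hat X)/4}$, and $D=x\vee\hat X$ otherwise. For any integer $Q\ge1$, as $x\to\infty$,
\[
\PP(D\ne0)\to0,\qquad\PE[\e^{D/4}]\to1,\qquad\PP(Q\text{ divides }Y)\to1/Q .
\]
\end{lemma}

\begin{proof}
Let $x$ be large. If $|Y-\e^x|\le\e^{3x/4}/8$, then $|\hat X-x|\le\e^{-x/4}/2\le\e^{-(x+1)/4}$, so $D=0$. By Chebyshev's inequality, $\PP(D\ne0)\le64\,\e^{-x/2}$. Since $\PE[\e^{x\vee\hat X}]\le3\e^x$, H\"older's inequality gives
\[
\PE\big[\e^{D/4}\ind_{\{D\ne0\}}\big]\le(3\e^x)^{1/4}\big(64\,\e^{-x/2}\big)^{3/4}\to0 .
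\]
Finally, $\PP(Q\text{ divides }Y)=Q^{-1}\sum_{\zeta}\exp(\e^x(\zeta-1))$, where $\zeta$ ranges over the $Q$-th roots of unity. All the terms with $\zeta\ne1$ tend to $0$.
\end{proof}

The last lemma is used in Lemma~\ref{lem:tape}.

\begin{lemma}\label{lem:digits}
Let $B\ge10$, and let $x,x'\ge0$ satisfy $|x-x'|\le B^{-r}$. If $d_i(x)=\dots=d_j(x)=s\in\{2,7\}$ with $1\le i<j\le r$, then $d_i(x')=\dots=d_{j-1}(x')=s$.
\end{lemma}

\begin{proof}
The integers $\lfloor B^rx\rfloor$ and $\lfloor B^rx'\rfloor$ differ by at most one. Adding or subtracting one cannot propagate a carry through the digit $d_j(x)$, which is neither $0$ nor $B-1$. All earlier digits are therefore unchanged.
\end{proof}

\end{document}
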